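# Column schedules in the Partially Updated Switching-Method: nonconvergence and exact order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partially Updated Switching-Method solves $n$ nonlinear equations by renewing $k$ columns of a finite difference Jacobian at a time. We study the role of the *schedule*, the sequence of renewed column sets. For $k<n$ and the usual damping parameters, no schedule fixed in advance that keeps renewing every column guarantees convergence. There is a smooth system, satisfying all the published hypotheses, on which the iterates jump between zeros forever. One additional test restores convergence. Near a simple zero, the R-order is at least the growth rate of the number of ways to cut the schedule into pieces containing all columns. For almost every quadratic perturbation of an analytic system and almost all nearby starting data, with exact columns or maximum-norm steplengths, the order equals this rate for all schedules at once, adaptive ones included. In this setting the cyclic rule is optimal for fixed $k$, and random reshuffling of $m$ column groups loses half its efficiency as $m\to\infty$.

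*Keywords:* Nonlinear systems; Secant method; Column updating; Global convergence; R-order; Random reshuffling

*AMS classification:* 65H10; 65H20

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, and consider the system
$$F(x)=0. \tag{1}$$
When $F$ is expensive, it is natural to renew only some columns of the approximate Jacobian at each iteration. Polak [10] renewed one column and Mukai [8] renewed $k$. Bellavia, Gasparo and Macconi [1] combined Mukai's scheme with a coordinate search and obtained the Partially Updated Switching-Method (PUS-Method).

They state that it converges globally. They prove that its R-order is at least $\tau_{m-1}$, the positive root of $t^m=t^{m-1}+1$, where $m=\lceil n/k\rceil$. The choice of columns is left free, provided that each is renewed within $m$ iterations. More recently, greedy and random choices of exact columns were studied in [13], and random blocks in [7]. The error bounds obtained there are of the type $\exp(-ci^2)$ after $i$ iterations, and do not give an R-order above one.

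In this paper we ask what the choice of columns decides. Can it guarantee convergence, and what order does a given choice produce?

For schedules fixed in advance, the first answer is negative. A matrix whose columns were computed near different zeros can be almost singular, and can send the iterate from one zero to another. We show that this can go on forever whenever $k<n$, with the damping parameters used in [1]. Hence Theorem 3.2 of [1], which is stated without proof, is false. We also give a corrected version.

The second answer is a counting formula, $\rho(K)$ in (6) below. The inequality "order $\ge\rho(K)$" follows the classical analysis of error recurrences [4, 9]. The main point is the opposite inequality. Exact orders are known for the scalar secant method [11], but in several variables the leading error terms can cancel, and an adaptive rule might look for such cancellations. We prove that, for almost every analytic system and nearby starting data, no rule can profit from them. This theorem assumes exact columns or steplengths in the maximum norm. For the Euclidean steplengths of [1] we prove exactness on an open set of problems.

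The formula is then used to compare schedules. Split the columns into $m$ groups. Per pass through the groups, the number of correct digits grows by a factor asymptotic to $m/\log m$ for the cyclic rule, and to $\sqrt m$ for random reshuffling. No schedule with the same average number of columns exceeds the factor $m+1$ of Shamanskii's method [12].

## 2. The method and its schedule

We use Euclidean norms and the operator norms they induce. The Jacobian of $F$ is $J$, the coordinate vectors are $e_j$, and $\mathbf 1=(1,\dots,1)^{\mathrm T}$.

Fix $\theta\in(0,1)$ and $\lambda_{\min}\in(0,1]$. Given $x^{(i)}$, a steplength $\varepsilon^{(i)}>0$ and a matrix $H=H^{(i-1)}$, an iteration of the PUS-Method proceeds as follows.

1. Choose a trial set of $k$ indices. For each $j$ in it, evaluate $F$ at the trial points $x^{(i)}\pm\varepsilon^{(i)}e_j$ and set
$$He_j=[F(x^{(i)}+he_j)-F(x^{(i)})]/h, \tag{2}$$
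where $h=\pm\varepsilon^{(i)}$ has the sign giving the smaller residual.
2. (*kUC-step.*) If $H$ is invertible, try $\lambda=1,\frac12,\dots$ down to $\lambda_{\min}$, and accept the first value for which
$$x^{(i+1)}=x^{(i)}-\lambda H^{-1}F(x^{(i)}),\qquad \|F(x^{(i+1)})\|^2\le\theta\|F(x^{(i)})\|^2. \tag{3}$$
In this case put
$$\varepsilon^{(i+1)}=\min\{\varepsilon^{(i)},\|x^{(i+1)}-x^{(i)}\|,\|F(x^{(i+1)})\|\}. \tag{4}$$
3. (*kCD-step.*) Failing this, move to the best trial point if it lowers $\|F\|$, and keep the steplength.
4. Failing this too, return to 1 with another trial set. The steplength is halved whenever all $n$ directions have failed.

The final $H$ is called $H^{(i)}$. Let $K_i$ be the set of columns renewed during iteration $i$, and call $K=(K_i)_{i\ge0}$ the *schedule*.

Near a simple zero the method reduces to a case of the following *local iteration*. The sets $K_i$ are now arbitrary, possibly empty. The columns outside $K_i$ are kept, and
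$$H^{(i)}e_j=\int_0^1J(x^{(i)}+\xi he_j)e_j\,d\xi\quad(j\in K_i),\qquad x^{(i+1)}=x^{(i)}-[H^{(i)}]^{-1}F(x^{(i)}). \tag{5}$$
The step $h$ may depend on $i$ and $j$, and satisfies $|h|\le\|F(x^{(i)})\|$. For $h\ne0$ the column is (2), and for $h=0$ it is exact. The methods of [13] are thus included.

Call an interval $(a,b]$ *complete* if $K_{a+1}\cup\dots\cup K_b=\{1,\dots,n\}$. Call a set of nonnegative integers *admissible* if $(a,b]$ is complete for any two of its elements $a<b$. Such a set is a way of cutting the schedule so that every piece between two cuts contains all columns. Let $u_N$ be the number of admissible subsets of $\{0,\dots,N-1\}$, the empty set included, and define
$$\rho(K)=\liminf_{N\to\infty}u_N^{1/N}. \tag{6}$$

The *date* $s_j(i)$ of column $j$ is the last $s\le i$ with $j\in K_s$, or $0$ if there is none. Let $\sigma(i)=\min_js_j(i)$. For $0\le a<i$, the interval $(a,i]$ is complete exactly when $a<\sigma(i)$. So there are $u_{\sigma(i)}$ admissible sets with largest element $i$, and
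$$u_0=1,\qquad u_{i+1}=u_i+u_{\sigma(i)}. \tag{7}$$
Since $\sigma$ is nondecreasing, the sequence $u$ is increasing and convex. If $u'$ belongs to the shifted schedule $(K_{p+i})_{i\ge0}$, splitting an admissible set at $p$ gives
$$u'_N\le u_{p+N}\le u_p\,u'_N. \tag{8}$$
Hence $\rho(K)$ depends only on the tail of $K$.

## 3. Convergence results

We work under the assumptions of [1]:

(i) The set $C(x^{(0)})=\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$ is compact and lies in a convex open set $D$.

(ii) $F$ is of class $C^2$ in $D$.

(iii) $J$ is invertible in $D$.

The set $X$ of zeros is then finite, which is assumption (iv) of [1]. We consider only runs that never hit a zero exactly.

The following lemma allows us to build examples from local pieces.

**Lemma 3.1.** *Let $z_1,\dots,z_p\in\mathbb R^n$ be distinct, and let $G_q$ be smooth near $z_q$, with $G_q(z_q)=0$ and $\det G_q'(z_q)>0$. There is a $C^\infty$ map $F_0:\mathbb R^n\to\mathbb R^n$ with everywhere invertible Jacobian that equals $G_q$ near each $z_q$, has no other zeros, and is bounded away from $0$ outside a compact set.*

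**Proof.** The map $\Phi(w)=(e^{w_1}\cos w_2-1,\ e^{w_1}\sin w_2,\ w_3,\dots,w_n)$ has positive Jacobian determinant. Let $W$ be the box given by $-\pi<w_2<(2p-1)\pi$ and $|w_j|<1$ for $j\ne2$. Its closure contains exactly $p$ zeros of $\Phi$, all interior. Let $\Phi_q^{-1}$ be the local inverse at the $q$th one.

In a connected oriented manifold of dimension at least two, any two orientation-preserving embeddings of finitely many disjoint closed balls differ by a diffeomorphism [5, Ch. 8, §3]. So there is a diffeomorphism $\Psi:\mathbb R^n\to W$ equal to $\Phi_q^{-1}\circ G_q$ near each $z_q$. Take $F_0=\Phi\circ\Psi$. □

**Example.** Let $n=2$, $k=1$, $\theta\ge\frac14$, and renew the columns $1,2,1,2,\dots$ in turn. Put
$$G(y)=\big(y_1+\tfrac34y_2,\ y_2(3-y_1)\big),\qquad S(x)=(1-x_2,1-x_1),\qquad P=\operatorname{diag}(1,-1).$$
By Lemma 3.1 we may take $F=G$ near $(0,0)$ and $F=PG\circ S$ near $(1,1)$. These maps are affine in each variable, so (2) is exact for small steplengths.

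Let $v=(-\frac52,1)$ and let $t>0$ be small. Suppose that the iterate is $tv$ and that the second column was computed at $S(2tv)$. After the first column is renewed,
$$H=\begin{pmatrix}1&-1\\-t&-2t\end{pmatrix},\qquad H\begin{pmatrix}1+2t\\1+t/4\end{pmatrix}=\begin{pmatrix}7t/4\\-3t-5t^2/2\end{pmatrix}=-F(tv).$$
The full step therefore leads to $S(tv/2)$, and it satisfies (3). Since $F\circ S=PF$ near both zeros, the situation repeats with the coordinates exchanged. Thus $x^{(i)}=S^i(2^{-i}tv)$, which does not converge.

The next theorem shows that no other prescribed schedule avoids this behaviour. Its hypotheses on the parameters cover the values $\theta=0.975$ and $\lambda_{\min}=0.125$ used in [1].

**Theorem 3.2.** *Let $1\le k<n$, $\theta>\frac14$ and $\lambda_{\min}\le\frac12$. Let $K_0,K_1,\dots$ be any sets of $k$ indices in which every index occurs infinitely often. There are a $C^\infty$ map $F$ and a point $x^{(0)}$ satisfying (i)–(iii), and an invertible matrix $H^{(-1)}$, with the following property. For every small $\varepsilon^{(0)}$, the PUS-Method with first trial set $K_i$ at iteration $i$ always succeeds at the first trial, and*
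$$\|x^{(i+1)}-x^{(i)}\|\ge1\quad\text{for all } i.$$

**Proof.** We arrange that $H^{(i)}$ tends to the singular matrix $M=\frac18(I-\frac1n\mathbf 1\mathbf 1^{\mathrm T})$. For any vector $d$, the matrix $M+\mathbf 1d^{\mathrm T}$ has the eigenvector $\mathbf 1$ and acts as $\frac18I$ modulo $\mathbf 1$. Hence
$$\det(M+\mathbf 1d^{\mathrm T})=8^{1-n}\,d^{\mathrm T}\mathbf 1. \tag{9}$$
In particular $A_l=M+\mathbf 1e_l^{\mathrm T}$ has positive determinant, and it differs from $M$ only in column $l$. By Lemma 3.1, choose $F_0$ with the $2n$ zeros $l\mathbf 1$ and $(2n+l)\mathbf 1$, $1\le l\le n$. We require $F_0$ to be affine, with Jacobian $A_l$, on small balls about the two zeros of index $l$.

Pick $l_i\notin K_i$. Let $z_i=l_i\mathbf 1$ for even $i$, and $z_i=(2n+l_i)\mathbf 1$ for odd $i$. Fix a unit vector $v\perp\mathbf 1$ and a small $t>0$, and put
$$t_i=2^{-i}t,\qquad x^{(i)}=z_i+t_i(v-v_{l_i}\mathbf 1).$$
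Component $l_i$ of $x^{(i)}-z_i$ vanishes, so $F_0(x^{(i)})=Mx^{(i)}=t_iv/8$. The points near a given zero lie on one ray, their indices have the same parity, and $\|x^{(i)}-z_i\|\ge t_i$. Therefore the closed balls with centres $x^{(i)}$ and radii $t_i/2$ are disjoint and contain no zero.

Since $\sigma(i)\to\infty$, the number $N_s=\max\{i:\sigma(i)\le s\}$ is finite, and $N_s\ge s$. For a small $\eta>0$ define
$$\delta_s=\eta2^{-N_s^2},\qquad d^{(i)}=(\delta_{s_1(i)},\dots,\delta_{s_n(i)})^{\mathrm T},\qquad c_i=-2(d^{(i)})^{\mathrm T}(x^{(i+1)}-x^{(i)}).$$
We have $N_{s_j(i)}\ge i$, so $\delta_i$, $d^{(i)}$ and $c_i$ are all $O(\eta2^{-i^2})$. Let $\chi$ be a smooth function equal to $1$ for $\|x\|\le\frac14$ and to $0$ for $\|x\|\ge\frac12$. Set
$$F(x)=F_0(x)+\sum_{i\ge0}\chi\Big(\frac{x-x^{(i)}}{t_i}\Big)\big[c_i+\delta_i\mathbf 1^{\mathrm T}(x-x^{(i)})\big]\mathbf 1 .$$
The derivatives of order $r$ of the $i$th term are $O(\eta t^{-r}2^{ri-i^2})$, so $F$ is $C^\infty$.

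Choose first $t$ and then $\eta$ small. The sum is then small in $C^1$, so $J$ stays invertible and $F$ is injective on each of the balls where $F_0$ is affine. Thus $F$ has the same zeros as $F_0$. Moreover $\|F(x^{(i)})\|/t_i$ is as close to $\frac18$ as we wish, uniformly in $i$. In particular $C(x^{(0)})$ is compact, and (i)–(iii) hold with $D=\mathbb R^n$.

Take $H^{(-1)}=M+\delta_0\mathbf 1\mathbf 1^{\mathrm T}$ and $\varepsilon^{(0)}\le t/4$. Suppose that the method has reached $x^{(i)}$ as claimed. By (4), $\varepsilon^{(i)}\le t_i/4$. Within this distance of $x^{(i)}$, the map $F$ is affine with Jacobian $A_{l_i}+\delta_i\mathbf 1\mathbf 1^{\mathrm T}$. Since $l_i\notin K_i$, each renewed column equals $Me_j+\delta_i\mathbf 1$. Hence $H=M+\mathbf 1(d^{(i)})^{\mathrm T}$, which is invertible by (9), and
$$F(x^{(i)})=t_iv/8+c_i\mathbf 1=-2H(x^{(i+1)}-x^{(i)}).$$

The full step ends within $O(t)$ of $2z_{i+1}-z_i$. This point is $q\mathbf 1$ with $q\le-1$ or $q\ge3n+2$, so it is not a zero, and the step is rejected. The half step ends at $x^{(i+1)}$. It multiplies the residual norm by nearly $\frac12<\sqrt\theta$, and is accepted. Finally, $\|z_{i+1}-z_i\|\ge n+1$ gives the stated inequality. □

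We now show what remains true. Call a matrix *mixed* if, for each $j$, its $j$th column is $J(z)e_j$ for some $z\in X$ depending on $j$.

**Theorem 3.3.** *Assume (i)–(iii), and let every column be renewed infinitely often. Then $F(x^{(i)})\to0$ and $\varepsilon^{(i)}\to0$. The iterates converge to a zero in each of the following cases:*

(a) *$k=n$;*

(b) *no mixed matrix annihilates the difference of two distinct zeros;*

(c) *a kUC-step is accepted only if it also satisfies $\|x^{(i+1)}-x^{(i)}\|\le b\|F(x^{(i)})\|^{1/2}$, with a fixed $b>0$.*

**Proof.** Each iteration terminates because $J^{\mathrm T}F\ne0$ at $x^{(i)}$. If there are infinitely many kUC-steps, the two limits follow from (3) and (4).

Otherwise all late steps are kCD-steps. While the steplength is constant, they visit distinct points of a lattice in a compact set. So the steplength is halved infinitely often. At a halving no trial point improves $\|F\|^2$, and Taylor's formula gives $J(x^{(i)})^{\mathrm T}F(x^{(i)})=O(\varepsilon^{(i)})$. By (iii) and the monotonicity of the residuals, the limits follow again.

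Thus $x^{(i)}=z_i+o(1)$ with $z_i\in X$, and $H^{(i)}=M_i+o(1)$ with $M_i$ mixed. Suppose that $z_{i+1}\ne z_i$ infinitely often. This is impossible in case (c), where all steps tend to zero. In the other cases such steps are eventually kUC-steps, so $H^{(i)}(x^{(i+1)}-x^{(i)})\to0$ along them. There are only finitely many mixed matrices and zeros, so $M_i(z_{i+1}-z_i)=0$ for some such $i$. This contradicts (b). It also contradicts (a), where $M_i=J(z_i)$. □

The test in (c) costs no function evaluation, and it is inactive in the final phase of a convergent run. Safeguards of this kind are classical; as we recall it, Polak's algorithm [10] bounds $\|H^{-1}\|$. Theorem 3.2 does not cover rules that choose the columns after seeing the iterates, whereas Theorem 3.3 and the next section do.

## 4. Order of convergence

Let $x^*$ be a zero at which $A=J(x^*)$ is invertible, and let $r_i=\|x^{(i)}-x^*\|$. The R-order of [9] equals $\liminf_i(\log(1/r_i))^{1/i}$. We begin with an upper bound for the errors.

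**Theorem 4.1.** *Let $J$ be Lipschitz continuous near $x^*$. For every sufficiently small $\delta>0$, if $r_0\le\delta$ and $\|H^{(-1)}-A\|\le\delta$, then the local iteration is well defined for every schedule, and*
$$r_i\le2\delta\,2^{-u_i}. \tag{10}$$
*In particular its R-order is at least $\rho(K)$. The same bound on the order holds for every convergent run of the PUS-Method in Theorem 3.3.*

**Proof.** Put $d_i=2\delta2^{-u_i}$, so that $d_0=\delta$. Assume that $r_s\le d_s$ for $s\le i$. A column computed at iteration $s$ differs from $Ae_j$ by $O(r_s+|h|)=O(d_s)$. A column never renewed differs from it by at most $d_0$. Hence $\|H^{(i)}-A\|=O(d_{\sigma(i)})$, and $H^{(i)}$ is invertible for small $\delta$. From
$$H^{(i)}(x^{(i+1)}-x^*)=(H^{(i)}-A)(x^{(i)}-x^*)-\big[F(x^{(i)})-A(x^{(i)}-x^*)\big]$$
we obtain
$$r_{i+1}\le Cd_{\sigma(i)}r_i, \tag{11}$$
with $C$ independent of $i$, $K$ and $\delta$. By (7), $Cd_{\sigma(i)}d_i=2C\delta\,d_{i+1}$. So (10) follows if $2C\delta\le1$.

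In a convergent run of the PUS-Method, all trial matrices tend to $A$. For large $i$ the first trial therefore succeeds with $\lambda=1$, and (4) gives $|h|\le\|F(x^{(i)})\|$ from then on. The tail of the run is a local iteration, and (8) applies. □

By (11), when $\delta$ is small and $\varepsilon^{(0)}\le\|F(x^{(0)})\|$, the PUS-Method is a local iteration from the start. So the lower bounds below apply to it.

We first find an open set of problems on which no cancellation can occur. Let $B$ be the symmetric bilinear map
$$B(v,w)=\Big(\sum_{p\ne q}v_pw_q\Big)\mathbf 1 .$$

**Theorem 4.2.** *There is $\eta>0$, depending only on $n$ and a bound for $\|A\|$, with the following property. Let $F$ be $C^2$ near $x^*$, with $\|A^{-1}F''(x^*)-B\|<\eta$. Let the components of $x^{(0)}-x^*$ lie in $[t,2t]$, where $t>0$ is their minimum and is sufficiently small. Let $\|A^{-1}(H^{(-1)}-J(x^{(0)}))\|<\eta t$. Then, for every schedule and all steps $h$ allowed in (5), each component of $x^{(i)}-x^*$ is at least $(t/3)^{u_i}$. Hence the R-order is exactly $\rho(K)$.*

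**Proof.** Take $x^*=0$ and $G=A^{-1}F$. Near $0$ we have $\|G''-B\|\le\eta$. Let $t_s$ be the smallest component of $x^{(s)}$. Assume inductively that, componentwise,
$$0<t_s\mathbf 1\le x^{(s)}\le2t_s\mathbf 1\quad(s\le i),\qquad x^{(i)}\le\dots\le x^{(0)}.$$
Write $s_j=s_j(i)$ and $\sigma=\sigma(i)$. The constants in the $O$-terms depend only on $n$ and the bound for $\|A\|$.

Since $B(e_j,e_j)=0$, the step $h$ enters only the error term of
$$A^{-1}H^{(i)}e_j=e_j+B(e_j,x^{(s_j)})+O(\eta t_{s_j}).$$
This also holds for columns never renewed, by the assumption on $H^{(-1)}$. Further, $G(x^{(i)})=x^{(i)}+\frac12B(x^{(i)},x^{(i)})+O(\eta t_i^2)$. Therefore
$$A^{-1}H^{(i)}x^{(i+1)}=a\mathbf 1+O(\eta t_it_\sigma),\qquad a=\sum_{j\ne q}x_j^{(i)}\big(x_q^{(s_j)}-\tfrac12x_q^{(i)}\big).$$
All terms of $a$ are positive, and some $s_j$ equals $\sigma$. So $\frac12t_it_\sigma\le a\le4n^2t_it_\sigma$. As $A^{-1}H^{(i)}=I+O(t)$, we obtain
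$$x^{(i+1)}=a\mathbf 1+O((\eta+t)a).$$
For small $\eta$ and $t$, all components of $x^{(i+1)}$ lie in $[\frac23a,\frac43a]$, and $\frac43a\le t_i$. This closes the induction and gives $t_{i+1}/3\ge(t_i/3)(t_\sigma/3)$. By (7), $t_i/3\ge(t/3)^{u_i}$. □

We shall use one such problem to control almost all others. The tool is an estimate of Cartan–Remez type, known in greater generality [3]. We prove the case that we need.

**Lemma 4.3.** *Let $|\cdot|$ be a norm on $\mathbb C^d$ and let $U=\{p\in\mathbb R^d:|p|<1\}$. Let $f$ be holomorphic for $|p|<9$, with $|f|\le1$. Suppose that $|f(p_0)|\ge e^{-w}$ for some $p_0\in U$ and $w>0$. Then the mean of $|f|^{-1/(4w)}$ over $U$ is at most $20d$.*

**Proof.** First let $g$ be holomorphic in the unit disc, with $|g|\le1$ and $|g(0)|\ge e^{-w}$. Let $a_1,\dots,a_\nu$ be its zeros in $|z|\le\frac12$, and write
$$g(z)=g_1(z)\prod_l\frac{z-a_l}{1-\bar a_lz}.$$
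Then $|g_1|\le1$, so $e^{-w}\le2^{-\nu}$ and $\nu\le2w$. Also $|g_1(0)|\ge e^{-w}$. Harnack's inequality for $-\log|g_1|$ in $|z|<\frac12$ gives $|g_1|\ge e^{-3w}$ for $|z|\le\frac14$.

If $\nu\ge1$ and $0\le\xi\le\frac14$, the arithmetic-geometric mean inequality yields
$$|g(\xi)|^{-1/(4w)}\le e^{3/4}\prod_l\Big(\frac2{|\xi-a_l|}\Big)^{1/(2\nu)}\le\frac{e^{3/4}}\nu\sum_l\Big(\frac2{|\xi-a_l|}\Big)^{1/2}.$$
Hence $\int_0^{1/4}|g|^{-1/(4w)}d\xi\le2e^{3/4}<5$. This bound also holds if $\nu=0$.

Now use polar coordinates about $p_0$. If the ray in direction $\omega$ leaves $U$ at $p_0+\ell\omega$, apply the above to $g(z)=f(p_0+4z\ell\omega)$. The ray contributes at most $20\ell^d$ to the integral of $|f|^{-1/(4w)}$, and it contributes $\ell^d/d$ to the volume of $U$. □

For a symmetric bilinear map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, put
$$F_Q(x)=F(x)+\tfrac12Q(x-x^*,x-x^*).$$
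Only the second derivative at $x^*$ is changed.

**Theorem 4.4.** *Let $F$ be real analytic near $x^*$. Apply the local iteration to $F_Q$, each step $h$ being $0$ or plus or minus a component of $F_Q(x^{(i)})$. For every $R>0$ there is $\delta>0$ such that, for Lebesgue almost every triple $(Q,x^{(0)},H^{(-1)})$ with*
$$\|Q\|<R,\qquad r_0<\delta,\qquad\|H^{(-1)}-A\|<\delta,$$
*there is a constant $C$ for which*
$$u_i\log2\le\log(1/r_i)\le C\,i\,u_i\qquad(i\ge1). \tag{12}$$
*The exceptional set and the constant do not depend on the schedule or on the choice of the steps. Thus the R-order is exactly $\rho(K)$, however $K$ is generated.*

**Proof.** Let $Q_0=AB-F''(x^*)$. We may increase $R$ so that $\|Q_0\|<R$. Consider the parameter $p=(Q,\,x^{(0)}-x^*,\,H^{(-1)}-A)$ with the norm
$$|p|=\max\{\|Q\|/R,\ r_0/\delta,\ \|H^{(-1)}-A\|/\delta\},$$
and allow it to be complex. The map $F$ extends holomorphically near $x^*$. For small $\delta$, the proof of Theorem 4.1 applies unchanged, and uniformly, for $|p|<9$. It gives $r_i\le1$ there, and the first inequality in (12) for $|p|<1$.

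A *history* of length $i$ specifies, for each of the first $i$ iterations and each column, either that the column is kept or which of the $2n+1$ steps is used. There are $q^i$ histories, where $q=(2n+2)^n$. Each history $\pi$ determines the number $u_i=u(\pi)$. By (5), it also defines the first component of $x^{(i)}-x^*$ as a holomorphic function $f_\pi(p)$ on $|p|<9$, with $|f_\pi|\le1$.

Let $p_0$ correspond to $Q=Q_0$, $x^{(0)}=x^*+t\mathbf 1$ and $H^{(-1)}=F_{Q_0}'(x^{(0)})$. For small $t$ we have $|p_0|<1$, and Theorem 4.2 gives
$$f_\pi(p_0)\ge e^{-w_\pi},\qquad w_\pi=u(\pi)\log(3/t),$$
for every history. By Lemma 4.3, the function
$$S(p)=\sum_{i\ge1}(2q)^{-i}\sum_{\pi\text{ of length }i}|f_\pi(p)|^{-1/(4w_\pi)}$$
is integrable over the real unit ball. So it is finite almost everywhere. Wherever it is finite, every history of length $i$ satisfies
$$\log(1/r_i)\le-\log|f_\pi(p)|\le4w_\pi\big(i\log(2q)+\log S(p)\big).$$
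This is the second inequality in (12). Any rule, adaptive or random, follows one of these histories. □

The theorem covers exact columns. It also covers the PUS-Method with the maximum norm in (4) and $\varepsilon^{(0)}=\|F(x^{(0)})\|_\infty$, because (11) then gives $\varepsilon^{(i)}=\|F(x^{(i)})\|_\infty$. The Euclidean norm is not holomorphic, and for it we have only Theorem 4.2.

## 5. Choice of the trial sets

Under Theorem 4.2 or Theorem 4.4, comparing rules means comparing the numbers $\rho(K)$. We first determine the best schedules.

**Theorem 5.1.**

(a) *If $|K_i|\le k$ for all $i$ and $m=\lceil n/k\rceil$, then $\rho(K)\le\tau_{m-1}$. Equality holds if every $m$ consecutive sets contain all columns.*

(b) *If $m$ is a positive integer and $\limsup_N\frac1N\sum_{i<N}|K_i|\le n/m$, then $\rho(K)^m\le m+1$. Equality holds for Shamanskii's schedule, which renews all columns at every $m$th iteration and none in between.*

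**Proof.** (a) A complete interval has length at least $m$. So $\sigma(i)\le i-m+1$ for $i\ge m$, with equality under the stated condition. Now use (7).

(b) Let $b_0=0$, and let $b_l$ be the least integer for which $(b_{l-1},b_l]$ is complete, or $\infty$ if there is none. An admissible set has at most one element in each interval $[b_{l-1},b_l)$. If $L$ of these intervals meet $\{0,\dots,N-1\}$, the arithmetic-geometric mean inequality gives $u_N\le(1+N/L)^L$. This bound increases with $L$. Since $(L-1)n\le\sum_{i<N}|K_i|$, we have $L\le N/m+o(N)$, and the inequality follows. For Shamanskii's schedule, (7) gives $u_{(l+1)m}=(m+1)u_{lm}$. □

Part (a) shows that, in the settings of Theorems 4.2 and 4.4, the order $\tau_{m-1}$ of [1] is exact and no adaptive choice of $k$ columns improves it.

Write $\tau=\tau_{m-1}$. From $\tau^{m-1}(\tau-1)=1$ we get
$$\tau^m=1+\sum_{j=0}^{m-1}\tau^{-j}<m+1\quad(m\ge2),\qquad \tau^m\sim\frac m{\log m}\quad(m\to\infty).$$
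Thus, for every $k<n$, Shamanskii's schedule has a higher order than the cyclic one, with no more function values or linear systems. The efficiency of Shamanskii's method is classical [2]. What (b) adds is that no way of spreading the columns over the iterations can surpass it.

Next, split the columns into $m\ge2$ groups. A *sweep schedule* renews one group per iteration, and each group once in every sweep $lm,\dots,lm+m-1$. The cyclic rule repeats one permutation. *Random reshuffling* draws independent uniform permutations.

**Theorem 5.2.** *Every sweep schedule satisfies $\rho(K)^m\ge1+\sqrt m$. Equality holds if each sweep ends with the group with which the preceding sweep began, for instance if forward and backward sweeps alternate. For random reshuffling, $\rho(K)$ is almost surely constant and*
$$1+\sqrt m\le\rho(K)^m\le\sqrt m+2+\log m .$$

**Proof.** Put $U_l=u_{lm}$. In sweep $l+1$, consider the iteration after which $r$ groups remain. If $r=0$, then $\sigma=(l+1)m$. If $r\ge1$, then $\sigma=lm+P_r$, where $P_r\in\{0,\dots,m-1\}$ is the earliest position of these $r$ groups in sweep $l$. Summing (7) over the sweep gives
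$$U_{l+2}=2U_{l+1}+\sum_{r=1}^{m-1}u_{lm+P_r}. \tag{13}$$
Hence $U_{l+2}\ge2U_{l+1}+(m-1)U_l$, with equality when all $P_r$ vanish. The positive root of $y^2=2y+m-1$ is $1+\sqrt m$, which proves the first two claims.

For random reshuffling, condition on the sweeps up to $l$. They determine $U_l$ and $U_{l+1}$, while $P_r$ is the minimum of a uniform $r$-subset of $\{0,\dots,m-1\}$. Its mean is $(m-r)/(r+1)\le m/(r+1)$. Convexity gives $u_{lm+P}\le U_l+(P/m)U_{l+1}$. By (13), the expectations $V_l=\mathbb EU_l$ therefore satisfy
$$V_{l+2}\le(2+\log m)V_{l+1}+mV_l .$$
So $V_l=O(y^l)$ with $y=\sqrt m+2+\log m$.

By (8), $\log U_l$ is subadditive under the shift by one sweep. Kingman's theorem [6] shows that $l^{-1}\log U_l$ converges almost surely to $\lim_l l^{-1}\mathbb E\log U_l$. By Jensen's inequality, this limit is at most $\log y$. □

All sweep schedules renew the same number of columns, so their efficiencies in Ostrowski's sense are proportional to $\log\rho(K)$. As $m\to\infty$, this quantity is asymptotic to $(\log m)/m$ for the cyclic rule and to $(\log m)/(2m)$ for random reshuffling. Table 1 gives some values, computed from the formulas above.

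**Table 1.** The factor $\rho(K)^m$ gained in the number of correct digits over $m$ iterations.

| $m$ | Forward and backward | Random reshuffling | Cyclic | Shamanskii |
|---|---|---|---|---|
| 10 | 4.16 | at most 6.07 | 6.06 | 11 |
| 100 | 11 | at most 16.7 | 29.9 | 101 |
| 1000 | 32.6 | at most 40.6 | 190.9 | 1001 |

In conclusion, when $k<n$ a prescribed schedule cannot by itself secure convergence, and a test such as that of Theorem 3.3(c) should be added. The schedule does determine the order. For fixed $k$ the cyclic rule is best, and for large $m$ random reshuffling is asymptotically as slow as the worst sweep schedule.

## References

[1] S. Bellavia, M.G. Gasparo and M. Macconi, Partially Updated Switching-Method for systems of nonlinear equations, *J. Comput. Appl. Math.* **76** (1996) 77–88.

[2] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10** (1973) 327–344.

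[3] A. Brudnyi, Local inequalities for plurisubharmonic functions, *Ann. of Math.* **149** (1999) 511–533.

[4] W. Burmeister and J.W. Schmidt, On the R-order of coupled sequences arising in single-step type methods, *Numer. Math.* **53** (1988) 653–661.

[5] M.W. Hirsch, *Differential Topology* (Springer, New York, 1976).

[6] J.F.C. Kingman, The ergodic theory of subadditive stochastic processes, *J. Roy. Statist. Soc. Ser. B* **30** (1968) 499–510.

[7] C. Liu, C. Chen, L. Luo and J.C.S. Lui, Block Broyden's methods for solving nonlinear equations, *Adv. Neural Inf. Process. Syst.* **36** (2023).

[8] H. Mukai, Parallel algorithms for solving systems of nonlinear equations, *Comput. Math. Appl.* **7** (1981) 235–250.

[9] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[10] E. Polak, A globally converging secant method with applications to boundary value problems, *SIAM J. Numer. Anal.* **11** (1974) 529–537.

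[11] M. Raydan, Exact order of convergence of the secant method, *J. Optim. Theory Appl.* **78** (1993) 541–551.

[12] V.E. Shamanskii, A modification of Newton's method, *Ukrain. Mat. Zh.* **19** (1967) 133–138.

[13] H. Ye, D. Lin and Z. Zhang, Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations, arXiv:2110.08572 (2021).
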